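# Concentration of iterated, perturbed Bayes maps via a harmonic mean bound

Claude

*Autonomous unpublished manuscript*

The iterated filtering algorithm IF2 approximates the iterates of a Bayes map with randomly perturbed parameters. The main theorem of Ionides, Nguyen, Atchadé, Stoev, and King says that the fixed density of this map concentrates on parameters of nearly maximal likelihood as the perturbations shrink. It assumes measurement densities bounded above and below, a regular likelihood, and mixing perturbations that have bounded steps and a diffusion limit able to reach and stay in any open set. Here, the theorem is proved under the same hypotheses from two elementary inequalities for the normalizing constant of the map. The proof needs no change of measure on path space and no limit theorem for occupation times. It also avoids a step of the original argument that identifies smoothing distributions with filtering distributions.

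iterated filtering | maximum likelihood | harmonic mean | mutation–selection balance

Ionides et al. (1) introduced IF2 to maximize the likelihood of a partially observed Markov process (POMP). The algorithm adds parameter perturbations to the repeated Bayes updates of data cloning (2). The main theoretical result of ref. 1, its Theorem 2, shows that small perturbations do not prevent these updates from locating the maximum. Bretó et al. (3) carried this theory over to panel data. Chen et al. (4) proved consistency, under different assumptions, when the perturbations vanish as the iterations proceed, and Wheeler et al. (5) applied that result to panels. For the theorem of ref. 1 itself, in which the perturbation size stays fixed during the iterations, we know of no earlier proof other than the original.

That proof reweights the law of the parameter path by the likelihood and compares two events defined by occupation times. We instead study one number, the normalizing constant $r$ at the fixed point. Up to a small error, $r$ is at most the harmonic mean of the likelihood under the fixed density. In the limit, $r$ is also at least the supremum of the likelihood. These bounds are compatible only if the fixed density concentrates.

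Each ingredient has precedents. For an exact Bayes update, the first bound is the harmonic mean identity of Newton and Raftery (6). The second comes from keeping only those paths that stay where the likelihood is high, as ref. 1 does to bound a denominator. The supplement of ref. 1 already treats the fixed density as an eigenfunction. In mutation–selection models, the corresponding eigenvalue is the equilibrium mean fitness, and estimating its distance from the maximal fitness is a classical problem (7, 8). Our contribution is to show that the two bounds suffice for the whole theorem.

> **Significance**
>
> Iterated filtering is widely used to fit stochastic dynamic models to time series. Its justification requires that the artificial noise added to the parameters has little effect on the answer when that noise is small. Under the conditions of the original theory, we reduce this fact to two inequalities that can be checked in a few lines.

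## The Map and Related Questions

We use the notation of ref. 1. A POMP model has latent states $X_{0:N}$, data $y^*_{1:N}$, and a parameter in $\Theta\subset\mathbb R^d$. Allowing a separate parameter value at each time gives the extended likelihood

$$
\breve\ell(\theta_{0:N})=\int f_{X_0}(x_0;\theta_0)\prod_{n=1}^N f_{X_n|X_{n-1}}(x_n|x_{n-1};\theta_n)\,f_{Y_n|X_n}(y_n^*|x_n;\theta_n)\,dx_{0:N}.
$$

The likelihood is $\ell(\theta)=\breve\ell(\theta,\dots,\theta)$, and we write $\lambda_0=\sup_\theta\ell(\theta)$. During one pass through the data, a parameter $\varphi$ is perturbed by transition densities $h_0,\dots,h_N$ of scale $\sigma>0$. The resulting sequence has density

$$
h(\theta_{0:N}|\varphi;\sigma)=h_0(\theta_0|\varphi;\sigma)\prod_{n=1}^N h_n(\theta_n|\theta_{n-1};\sigma).
$$

One iteration of IF2 is a particle approximation to the map $T_\sigma$ on probability densities given by

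$$
S_\sigma f(\theta_N)=\int\breve\ell(\theta_{0:N})\,h(\theta_{0:N}|\varphi;\sigma)f(\varphi)\,d\varphi\,d\theta_{0:N-1},
\qquad
T_\sigma f=\frac{S_\sigma f}{\|S_\sigma f\|_1}. \tag{1}
$$

Let $H_\sigma$ be defined like $S_\sigma$ but without the factor $\breve\ell$. It describes perturbation alone, and it maps probability densities to probability densities. Two questions arise.

(A1) For fixed $\sigma$, does $T_\sigma^mf$ converge to a density $f_\sigma$?

(A2) As $\sigma\to0$, does $f_\sigma$ concentrate where $\ell$ is close to $\lambda_0$?

The main theorem, Theorem 2, answers A2. To keep the paper self-contained, Theorem 1 answers A1 by a classical argument. Ref. 1 also bounds the error of the particle approximation. That bound plays no part in the main theorem, and we do not revisit it.

## Convergence of the Iterated Map

Draw $\breve\Theta_N^0$ from an initial density $f$. For $m\ge1$, draw $\breve\Theta^m_{0:N}$ from $h(\cdot\,|\breve\Theta_N^{m-1};\sigma)$. Writing out the integrals in Eq. **1** gives

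$$
\|S_\sigma^Mf\|_1=\mathbb E\prod_{m=1}^M\breve\ell(\breve\Theta^m_{0:N}). \tag{2}
$$

Rescale time by setting $W_\sigma(t)=\breve\Theta_N^m$ for $(m-1)\sigma^2\le t<m\sigma^2$. Open sets are taken relative to $\Theta$. As is implicit in ref. 1, nonempty open sets have positive Lebesgue measure. Inequalities between densities hold almost everywhere. The hypotheses of ref. 1 are as follows.

**(B1)** As $\sigma\to0$, $W_\sigma$ converges weakly on $[0,1]$, in the uniform topology, to a diffusion $W$ (which has continuous paths). For each nonempty open $A\subset\Theta$ and each $\eta\in(0,1)$, some $\delta>0$ satisfies $\mathbb P[W(t)\in A\text{ for all }t\in[\eta,1]\mid W(0)]>\delta$.

**(B2)** For each small $\sigma$, there are an integer $K\ge1$, a constant $\beta\in(0,1)$, and a density $\nu$ such that $\beta\nu\le H_\sigma^Kf\le\beta^{-1}\nu$ for every density $f$.

**(B3)** For some $\lambda_1<\lambda_0$, the set $\{\ell>\lambda_1\}$ is open and $\ell$ is continuous on it.

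**(B4)** For some $\epsilon>0$, all the values $f_{Y_n|X_n}(y_n^*|x_n;\theta)$ lie in $(\epsilon,\epsilon^{-1})$.

**(B5)** For some $C_1$ and all $\sigma$, each $h_n(\theta|\varphi;\sigma)$ vanishes on $|\theta-\varphi|>C_1\sigma$.

**(B6)** For some $C_2$ and all $\sigma$, we have $|\breve\ell(\theta_{0:N})-\ell(\theta_N)|<C_2\sigma$ whenever $\max_{1\le n\le N}|\theta_n-\theta_{n-1}|<C_1\sigma$.

B1 does not name an initial density. The proof in ref. 1 applies it to the chain started from $f_\sigma$, and so does ours. Ref. 1 words B2 as uniform positivity of the density of the chain after enough steps. We state it in the form used there, since given B4 it is equivalent to Eq. S25 of that paper. We need B2 only to construct $f_\sigma$.

Put $a=\epsilon^N$ and $c=C_2\sigma$. Then

$$
a\le\breve\ell\le a^{-1},\qquad |\breve\ell(\theta_{0:N})-\ell(\theta_N)|\le c. \tag{3}
$$

The first bound follows from B4. The second holds almost surely under $h(\cdot\,|\varphi;\sigma)$ by B5 and B6, because a step of length exactly $C_1\sigma$ has probability zero. The first bound makes $T_\sigma$ continuous on densities in $L^1$, so any $L^1$ limit of $T_\sigma^mf$ is a fixed point of $T_\sigma$.

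**Theorem 1.** *Assume B2 and B4. For each small $\sigma$, $T_\sigma$ has a unique fixed density $f_\sigma$, and $\|T_\sigma^mf-f_\sigma\|_1\to0$ for every density $f$.*

**Proof.** We use the oscillation argument that goes back to Birkhoff (9) and Hopf (10), and we drop the subscript $\sigma$. With $\gamma=(a^K\beta)^2$, B2 and the first bound in Eq. **3** give

$$
S^Kw\ge\gamma\,\frac{\|w\|_1}{\|w'\|_1}\,S^Kw' \tag{4}
$$

for all integrable $w,w'\ge0$ with $w'\ne0$. For densities $f,g$ and $m\ge K$, let $[u_m,v_m]$ be the smallest interval for which $u_mS^mg\le S^mf\le v_mS^mg$. These intervals are nested because $S$ preserves order, and they lie in $[\gamma,\gamma^{-1}]$ by Eq. **4**.

Apply Eq. **4** with $w'=S^mg$, first to $w=S^mf-u_mS^mg$ and then to $w=v_mS^mg-S^mf$. The two ratios $\|w\|_1/\|w'\|_1$ sum to $v_m-u_m$, so

$$
(u_{m+K}-u_m)+(v_m-v_{m+K})\ge\gamma\,(v_m-u_m).
$$

Thus $v_m-u_m\to0$ geometrically, uniformly in $f$ and $g$. Normalizing gives $(u_m/v_m)T^mg\le T^mf\le(v_m/u_m)T^mg$, and hence

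$$
\|T^mf-T^mg\|_1\le(v_m-u_m)/\gamma .
$$

Taking $g=T^jf$ shows that $T^mf$ is Cauchy. Its limit does not depend on $f$ and is therefore the unique fixed density. ∎

We now prove the main theorem. The only outside result needed is the portmanteau inequality: if $W_\sigma$ converges weakly to $W$, then $\liminf\mathbb P[W_\sigma\in U]\ge\mathbb P[W\in U]$ for every open set $U$ of paths (ref. 11, theorem 2.1).

**Theorem 2.** *Assume B1–B6, with the chain in B1 started from $f_\sigma$. For every $\lambda_2<\lambda_0$,*

$$
\lim_{\sigma\to0}\int f_\sigma(\theta)\,1_{\{\ell(\theta)<\lambda_2\}}\,d\theta=0 .
$$

*Without B2, the same holds for any choice of fixed densities $f_\sigma$ of $T_\sigma$.*

**Proof.** Call the integral $p$. We may assume $\lambda_2>0$. Let $r=\|S_\sigma f_\sigma\|_1$, so that $S_\sigma f_\sigma=rf_\sigma$.

By Eq. **3**, $rf_\sigma\le(\ell+c)\,H_\sigma f_\sigma$. Divide by $r(\ell+c)$ and integrate. Since $H_\sigma f_\sigma$ is a probability density,

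$$
\frac{p}{\lambda_2+c}+\frac{1-p}{\lambda_0+c}\;\le\;\int\frac{f_\sigma}{\ell+c}\,d\theta\;\le\;\frac1r. \tag{5}
$$

Because $c\to0$ and $1/\lambda_2>1/\lambda_0$, it suffices to show that $\liminf_{\sigma\to0}r\ge\lambda_0$.

Fix $\eta\in(0,1)$ and $\lambda$ with $\max(\lambda_1,0)<\lambda<\lambda_0$. By B3, $A=\{\ell>\lambda\}$ is open and nonempty. Let $G$ be the set of paths that lie in $A$ throughout $[\eta,1]$. A continuous path in $G$ is an interior point of $G$, because its image of $[\eta,1]$ is compact. So B1 and the portmanteau inequality give $\mathbb P[W_\sigma\in G]\ge\delta/2$ for small $\sigma$.

Set $M=\lceil\sigma^{-2}\rceil$ and $k=\lceil\eta\sigma^{-2}\rceil$. When $W_\sigma\in G$, we have $\ell(\breve\Theta_N^m)>\lambda$ for $k<m\le M$. For small $\sigma$, Eqs. **2** and **3** therefore give

$$
r^M=\|S_\sigma^Mf_\sigma\|_1\;\ge\;\frac\delta2\,a^k(\lambda-c)^{M-k}. \tag{6}
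$$

Taking $M$th roots yields $\liminf_{\sigma\to0}r\ge a^\eta\lambda^{1-\eta}$. Let $\eta\downarrow0$ and $\lambda\uparrow\lambda_0$. ∎

One may prefer to assume B1 in the usual form of an invariance principle, that is, whenever the initial laws converge weakly. For compact $\Theta$, this is also enough. Every sequence $\sigma\to0$ then has a subsequence along which $f_\sigma$ converges weakly, and the proof applies along that subsequence.

## Application to Finitely Many Iterations

The same two inequalities apply away from the fixed point. They show that about $\sigma^{-2}$ iterations of the exact map give concentration on average over the iterations, without B2.

**Corollary 1.** *Assume B3–B6, and B1 for the chain started from a density $f$. With $M=\lceil\sigma^{-2}\rceil$ and $\lambda_2<\lambda_0$,*

$$
\lim_{\sigma\to0}\frac1M\sum_{m=1}^M\int T_\sigma^mf(\theta)\,1_{\{\ell(\theta)<\lambda_2\}}\,d\theta=0 .
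$$

**Proof.** Again assume $\lambda_2>0$. Let $p_m$ be the $m$th integral, let $\bar p$ be their average, and let $r_m=\|S_\sigma T_\sigma^{m-1}f\|_1$. Since $r_mT_\sigma^mf\le(\ell+c)H_\sigma T_\sigma^{m-1}f$, Eq. **5** holds with $p_m$, $T_\sigma^mf$, and $r_m$ in place of $p$, $f_\sigma$, and $r$. The weighted arithmetic–geometric mean inequality then gives $r_m\le(\lambda_2+c)^{p_m}(\lambda_0+c)^{1-p_m}$. Hence

$$
\|S_\sigma^Mf\|_1^{1/M}=(r_1\cdots r_M)^{1/M}\le(\lambda_2+c)^{\bar p}(\lambda_0+c)^{1-\bar p}.
$$

The inequality in Eq. **6** did not use the fixed point property, so the left side has lower limit at least $\lambda_0$. This forces $\bar p\to0$. ∎

## Discussion

The proof of Theorem 2 consists of Eqs. **5** and **6**. The proof in ref. 1 constructs a reweighted law on paths, defines two occupation-time events, and balances five constants to compare them. It then invokes a limit lemma for occupation times, which rests on two further propositions in its supplement. Finally, it passes from time averages to $f_\sigma$. Of all this, we keep only the lower bound from paths that remain in a superlevel set.

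Removing the final step also closes a gap. That step treats the parameter at each iteration $m\le M$ as having density $f_\sigma$ under the reweighted law (Eq. 2 of ref. 1). However, that law weights a path by all $M$ likelihood factors. By the Markov property, its marginal density at iteration $m$ is proportional to

$$
f_\sigma(\theta)\;\mathbb E\Big[\prod_{j=m+1}^M\breve\ell(\breve\Theta^j_{0:N})\;\Big|\;\breve\Theta_N^m=\theta\Big].
$$

This is a smoothing density, and for $m<M$ it generally differs from the filtering density $f_\sigma$. Population genetics makes the same distinction between the ancestral distribution and the present one (8). The occupation-time argument controls an average of these smoothing densities, whereas Eq. **5** controls $f_\sigma$ directly. The theorem of ref. 1 therefore stands.

Our proof also shows how little of the hypotheses is needed once $f_\sigma$ exists. B5 and B6 enter only through the second bound in Eq. **3**, where any $c$ tending to zero would do. B1 enters only through $\mathbb P[W_\sigma\in G]$. Because we take an $M$th root, it is enough that $\sigma^2\log\mathbb P[W_\sigma\in G]\to0$ for each $\eta$ and $\lambda$, whether or not a diffusion limit exists.

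## References

1. Ionides EL, Nguyen D, Atchadé Y, Stoev S, King AA (2015) Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proc Natl Acad Sci USA* 112(3):719–724.
2. Lele SR, Dennis B, Lutscher F (2007) Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecol Lett* 10(7):551–563.
3. Bretó C, Ionides EL, King AA (2020) Panel data analysis via mechanistic models. *J Am Stat Assoc* 115(531):1178–1188.
4. Chen Y, Gerber M, Andrieu C, Douc R (2024) Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
5. Wheeler J, Abkemeier AJ, Ionides EL (2025) Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.
6. Newton MA, Raftery AE (1994) Approximate Bayesian inference with the weighted likelihood bootstrap. *J R Stat Soc Ser B* 56(1):3–48.
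7. Bürger R, Hofbauer J (1994) Mutation load and mutation-selection-balance in quantitative genetic traits. *J Math Biol* 32:193–218.
8. Hermisson J, Redner O, Wagner H, Baake E (2002) Mutation–selection balance: Ancestry, load, and maximum principle. *Theor Popul Biol* 62:9–46.
9. Birkhoff G (1957) Extensions of Jentzsch's theorem. *Trans Am Math Soc* 85(1):219–227.
10. Hopf E (1963) An inequality for positive linear integral operators. *J Math Mech* 12:683–692.
11. Billingsley P (1999) *Convergence of Probability Measures* (Wiley, New York), 2nd Ed.
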